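\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\omm}{\textsc{OMM}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\mathrm{dist}}

\title{Without Copies, Constant-Size Neighborhoods Give the MOEA/D No Asymptotic Speed-Up on OneMinMax: Tight Trade-Offs Between Mutation and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOEA/D optimizes many single-objective subproblems side by side and passes each offspring to neighboring subproblems. Doerr, Elmoutassim, Krejca, and Mushiata Kibulu recently proved that, with bitwise mutation, communication radius~$1$ lowers its expected runtime on OneMinMax from $\Theta(n^2\log n)$ to $\Theta(n^2)$, and that larger radii give no further asymptotic gain. Their proof uses offspring that equal their parent. We determine how much depends on these copies.

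We keep their setting ($n+1$ Chebyshev subproblems, the ideal reference point, uniform or cyclical selection). We admit every unbiased mutation operator that flips exactly one bit with at least constant probability and more than $3n/4$ bits with super-polynomially small probability. If $\alpha$ is its probability of creating a copy and $\Lambda=\ln\min\{n,1/\alpha\}$, then the expected runtime for radius $r\ge1$ is $\Theta(n^2(1+\Lambda/r))$. Thus, with one-bit mutation, a constant radius is asymptotically no better than no communication, and a quadratic runtime requires $r=\Omega(\log n)$.

We also optimize over all communication topologies with at most $\Delta\ge2$ neighbors per subproblem. The best possible runtime is $\Theta(n^2(1+\Lambda\log(\Delta)/\Delta^2))$, which we attain with the help of de Bruijn graphs. Without copies, the number of neighbors that is necessary and sufficient for a quadratic runtime is hence of order $\sqrt{\log n\log\log n}$.
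\end{abstract}

\section{Introduction}

In a problem with several conflicting objectives, one looks for a set of solutions that represents the optimal trade-offs. The decomposition-based evolutionary algorithm MOEA/D~\cite{ZL07} computes such a set by turning the problem into many single-objective subproblems, each of which keeps one solution. Whenever a subproblem creates an offspring, it offers it to all subproblems within a \emph{communication radius}~$r$. Without this exchange, the subproblems would be solved in isolation.

Doerr, Elmoutassim, Krejca, and Mushiata Kibulu~\cite{DEKK26} gave the first proof that the exchange is useful. On the OneMinMax (\omm) benchmark of size~$n$ and with bitwise mutation, the expected runtime is $\Theta(n^2\log n)$ for $r=0$ and $\Theta(n^2)$ for every $r\ge1$. Their upper bound extends to all \emph{type-A} mutation operators. These satisfy three conditions. Two of them ask for a reasonable chance to gain or lose a single~$0$. The third asks that the number of $0$s stays unchanged with constant probability.

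The third condition is of a different nature. Bitwise mutation meets it because it often flips no bit at all. Such copies are commonly regarded as waste, and variants of bitwise mutation that exclude them have been recommended~\cite{CD18}. One-bit mutation never creates them. However, the MOEA/D communicates only offspring, never parents. Without copies, a good solution thus tends to deteriorate while it travels. This raises the question of whether the third condition can be dropped and, if not, how much communication is needed to make up for it.

\paragraph{Our Contribution.}
We answer both questions with tight bounds. We use the setting of~\cite{DEKK26}, that is, \omm{} with $n+1$ uniformly weighted Chebyshev subproblems, reference point $(n,n)$, and uniform or cyclical subproblem selection. We call an unbiased mutation operator \emph{admissible} if it flips exactly one bit with at least constant probability and more than $3n/4$ bits with probability $n^{-\omega(1)}$. Its copy probability~$\alpha$ is arbitrary and enters our bounds via $\Lambda=\ln\min\{n,1/\alpha\}$.

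Our first main result (Theorem~\ref{thm:radius}) is that for all admissible operators and all $r\ge1$, the expected runtime is
\[
\Theta\Bigl(n^2\Bigl(1+\frac{\Lambda}{r}\Bigr)\Bigr).
\]
For constant~$\alpha$, this is the bound of~\cite{DEKK26}. For $\alpha=0$, it is $\Theta(n^2+n^2\log(n)/r)$. Hence the third condition cannot be dropped, and the speed-up grows linearly with the radius up to $r=\Theta(\log n)$. In~\cite{DEKK26}, the authors ask whether non-trivial radii lead to different runtimes on other benchmarks. We see that they do so on \omm{} itself once the operator is changed. We also see that, for $r=1$, one-bit mutation becomes faster by a factor of $\Theta(\log n)$ if it does nothing half of the time.

Our second main result (Theorem~\ref{thm:degree}) shows how far the choice of the neighbors can help. Among all topologies with at most $\Delta\ge2$ neighbors per subproblem, the smallest expected runtime is
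\[
\Theta\Bigl(n^2\Bigl(1+\frac{\Lambda\log\Delta}{\Delta^2}\Bigr)\Bigr).
\]
Without copies, no topology of constant degree gives an asymptotic speed-up (Corollary~\ref{cor:constant}). For growing degrees, the usual neighborhoods of closest weights are not optimal. They need order $\log n$ neighbors for a quadratic runtime, whereas order $\sqrt{\log n\log\log n}$ is necessary and sufficient for the best topology.

Both super-quadratic lower bounds come from one theorem (Theorem~\ref{thm:general}), which uses neither the objective function nor the decomposition. For polynomially many subproblems and neighborhoods that do not grow too fast, it bounds the time to generate any fixed search point.

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:radius} treats communication radii and contains the general lower bound. Section~\ref{sec:degree} treats arbitrary topologies. Section~\ref{sec:conclusion} discusses limitations and open problems. The two longest proofs are in the appendix.

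\section{Related Work}\label{sec:related}

Li et al.~\cite{LZZZ16} started the runtime analysis of the MOEA/D and proved an $O(n^2\log n)$ bound for \omm{} that makes no use of the exchange. Zheng~\cite{Zhe26} extended this bound to a family of benchmarks that contains \omm, also covering one-bit mutation. Doerr, Krejca, and Weeks~\cite{DKW24} studied smaller numbers of subproblems, with bitwise and with heavy-tailed mutation.

Zhang et al.~\cite{ZZZD26} showed that the weighted-sum decomposition with $\Theta(\log n)$ subproblems typically solves \omm{} in $O(n\log^2 n)$ evaluations. Tu, Zheng, and Doerr~\cite{TZD26} obtained $O(n^{3/2}\log^2n)$ for the Chebyshev decomposition with fewer subproblems and a moving reference point. They also proved a lower bound of $\Omega(Nn\log n)$ for approximating a related benchmark with $N+1$ subproblems that do not communicate. These speed-ups come from the decomposition and not from the exchange.

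The only analysis of the exchange that we know of is~\cite{DEKK26}, which is the work closest to ours. Its lower bound for $r\ge1$ is $\Omega(n^2)$, and its upper bound needs a constant probability of keeping the number of $0$s. We reuse three of its ideas: spreading a solution by copies (Lemma~\ref{lem:copies}), filling the front from its ends (Lemma~\ref{lem:sweep}), and counting the subproblems that can keep a solution with a single~$0$ (Lemma~\ref{lem:floor}). As our operators and topologies are more general, we prove these lemmas in full.

Topologies have been studied more thoroughly for single-objective island models. L\"assig and Sudholt~\cite{LS14} derived upper bounds by balancing the time to spread the best solution against the time to improve it. Our upper bounds follow this scheme, and $\alpha$ plays the role of their transmission probability in Lemma~\ref{lem:copies}. Badkobeh, Lehre, and Sudholt~\cite{BLS15} proved black-box lower bounds that depend on the topology. In these models, an island can forward its best solution unchanged. Our results concern the situation in which every transmission passes through a mutation.

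Finally, exponential potentials summed over a population are an established tool for lower bounds, see Doerr~\cite{Doe21}. We apply such a potential not to the population itself but to an upper envelope of it that changes by at most one per hop in the topology.

\section{Preliminaries}\label{sec:prelim}

We write $[a..b]$ for the set of integers between $a$ and $b$, and $(a)_+$ for $\max\{a,0\}$. All asymptotics are in~$n$. The parameters $\alpha$, $r$, and $\Delta$ may depend on~$n$, and the implicit constants do not depend on them.

\subsubsection*{The OneMinMax Benchmark}

The \emph{value} of $x\in\{0,1\}^n$ is its number $|x|_0$ of $0$s. The benchmark \omm~\cite{GL10} asks to maximize both $|x|_0$ and $n-|x|_0$. All search points are Pareto-optimal, and the Pareto front has one point for each value in $[0..n]$.

\subsubsection*{The MOEA/D Algorithm}

There are subproblems $0,\dots,N$, and subproblem~$i$ minimizes a function~$g_i$. A \emph{topology} assigns to each~$i$ a neighborhood $B(i)\subseteq[0..N]$ with $i\in B(i)$. It need not be symmetric. Its \emph{degree} is $\max_i|B(i)|-1$. \emph{Radius~$r$} is the topology with $B(i)=[i-r..i+r]\cap[0..N]$. A topology \emph{contains radius~$r$} if its neighborhoods include these sets.

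Each subproblem~$i$ holds a solution $x^{(i)}$, initially chosen independently and uniformly at random. The value of a subproblem is the value of its solution. An iteration consists of three steps.
\begin{enumerate}
\item Select a subproblem~$j$.
\item Create an offspring $y$ by mutating $x^{(j)}$.
\item \emph{Offer} $y$ to each $i\in B(j)$, that is, set $x^{(i)}\gets y$ if $g_i(y)\le g_i(x^{(i)})$.
\end{enumerate}
An archive records the non-dominated objective values seen so far. Selection is either \emph{uniform}, that is, independent and uniformly at random, or \emph{cyclical}, that is, in some fixed order that is repeated. We group the iterations into \emph{rounds} of length $N+1$.

The \emph{standard setting} is that of~\cite{DEKK26}: the problem is \omm, we have $N=n$, and the $g_i$ form the Chebyshev decomposition with weights $i/n$ and reference point $(n,n)$. As a function of the value~$z$, this gives\footnote{The definition in~\cite{DEKK26} is displayed with a minimum. The case distinction next to it and the proofs use the maximum, as is usual.}
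\begin{equation}\label{eq:g}
g_i(z)=\max\Bigl\{\frac{i(n-z)}{n},\frac{(n-i)z}{n}\Bigr\}.
\end{equation}
The first term is the maximum for $z\le i$, and the second one for $z\ge i$. So $g_i$ is strictly decreasing on $[0..i]$ and strictly increasing on $[i..n]$.

\subsubsection*{Mutation Operators}

A unary unbiased operator draws a random number $F\in[0..n]$ and flips a uniformly random set of $F$ bits. This is equivalent to the usual definition~\cite{DDY20}. We call the operator \emph{admissible} if, for a constant $c>0$,
\[
\Pr(F=1)\ge c\qquad\text{and}\qquad\Pr(F>3n/4)=n^{-\omega(1)}.
\]
Its \emph{copy probability} is $\alpha=\Pr(F=0)$. We put $\Lambda=\ln\min\{n,1/\alpha\}$, where $1/0=\infty$.

Bitwise mutation with rate $1/n$ is admissible and has $\Lambda=\Theta(1)$. The following operators are admissible and have $\Lambda=\ln n$: one-bit mutation, bitwise mutation conditioned on $F\ge1$, and drawing $F$ from a power law on $[1..n/2]$ with constant exponent greater than~$1$.

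\subsubsection*{Runtime on \omm}

The \emph{runtime} is the number of function evaluations until the archive covers the Pareto front. This happens once every value in $[0..n]$ has been generated. Initialization takes $N+1$ evaluations, and every iteration takes one.

\section{Tight Runtime Guarantees for All Radii and Copy Probabilities}\label{sec:radius}

Our first main result describes how the radius and the copy probability interact.

\begin{theorem}\label{thm:radius}
Consider the MOEA/D in the standard setting with an admissible mutation operator, radius $r\in[1..n]$, and uniform or cyclical selection. Then the expected runtime is $\Theta(n^2(1+\Lambda/r))$.
\end{theorem}

The intuition is as follows. Let $k$ be the smallest value found so far, where $k$ is well below~$n$. A solution of this value is improved with probability of order $k/n$. As long as $k\ge\alpha n$, copies are not more frequent than improvements, and a typical offspring is worse than its parent. Only order~$r$ subproblems then hold the value~$k$, and an improvement takes order $n^2/(kr)$ iterations. Summing over $k\ge\max\{1,\alpha n\}$ gives the term $n^2\Lambda/r$. For smaller~$k$, copies spread the best solution, and the remaining time is quadratic.

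This picture ignores the slightly worse solutions, which are more numerous and may catch up. The main task in the lower bound is to control them. Their effect is real, since in Section~\ref{sec:degree} we use it to obtain a faster topology.

\subsection{An Upper Bound for All Copy Probabilities}\label{sec:upper}

In this subsection, we assume the standard setting, an admissible operator, and either selection rule. We call subproblem~$i$ \emph{$k$-good} if $2i\le k$ and its value is at most~$k$.

\begin{lemma}\label{lem:good}
A $k$-good subproblem stays $k$-good. If $2i\le k$ and subproblem~$i$ is offered a value of at most~$k$, then it is $k$-good afterward.
\end{lemma}

\begin{proof}
We may assume $k<n$. From $2i\le k$ we get $(n-i)k/n\ge k/2\ge i$. By~\eqref{eq:g}, all $z\le k<z'$ thus satisfy $g_i(z)\le(n-i)k/n<(n-i)z'/n\le g_i(z')$.
\end{proof}

\begin{lemma}\label{lem:mut}
Let $k\in[1..2n]$, and let the parent have value at most~$k$. The offspring has value at most $k+1$ with probability at least~$c$, and value at most~$k$ with probability at least~$\alpha$. Unless $k=1$ and the parent has value~$0$, the offspring has value at most $k-1$ with probability at least $ck/(2n)$.
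\end{lemma}

\begin{proof}
The first two claims follow from the events $F=1$ and $F=0$. For the third, let $z$ be the value of the parent. If $z\le k-2$, then $F=1$ suffices. Otherwise we have $z\ge k/2$, and a single~$0$ and nothing else is flipped with probability at least $cz/n$.
\end{proof}

All waiting times below are estimated with the next lemma.

\begin{lemma}\label{lem:wait}
Let $W\neq\emptyset$ be a set of subproblems. Suppose that, until some event occurs, every iteration that selects a member of~$W$ causes this event with probability at least $\rho>0$, regardless of the history. Then the expected number of iterations until the event is at most $(n+1)(1+1/(\rho|W|))$.
\end{lemma}

\begin{proof}
With uniform selection, each iteration succeeds with probability at least $\rho|W|/(n+1)$. With cyclical selection, any $n+1$ consecutive iterations succeed with probability at least $1-(1-\rho)^{|W|}\ge\rho|W|/(1+\rho|W|)$.
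\end{proof}

We follow the value of subproblem~$0$, which never increases. The first estimate needs no copies.

\begin{lemma}\label{lem:clique}
Let the topology contain radius $r\ge1$, and let $0\le b\le a\le n$ be integers. If subproblem~$0$ has value at most~$a$, then it has value at most~$b$ after an expected number of $O\bigl(n^2+\frac{n^2}{r}\ln\frac{a+1}{b+1}\bigr)$ iterations.
\end{lemma}

\begin{proof}
Let $W_k=[0..\min\{r,\lfloor k/2\rfloor\}]$. Then $|W_k|\ge\min\{r,k/2\}$, and each member of $W_k$ has all of $W_k$ in its neighborhood. After $O(n)$ expected iterations, subproblem~$0$ creates a value of at most $a+1$, which makes all of $W_{a+1}$ $(a+1)$-good.

Suppose that all of $W_k$ is $k$-good, where $k>b$, and that subproblem~$0$ has a value greater than~$b$. As soon as a member of $W_k$ creates a value of at most $k-1$, all of $W_{k-1}$ is $(k-1)$-good. By Lemmas~\ref{lem:mut} and~\ref{lem:wait}, the expected time for this is
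\[
O\Bigl(n+\frac{n^2}{k|W_k|}\Bigr)=O\Bigl(n+\frac{n^2}{k^2}+\frac{n^2}{kr}\Bigr).
\]
Summing over $k\in[b+1..a+1]$ proves the claim.
\end{proof}

For values up to $\alpha n$, we use the spreading argument of~\cite{DEKK26} and keep track of~$\alpha$.

\begin{lemma}\label{lem:copies}
Let the topology contain radius~$1$. If subproblem~$0$ has value at most $\alpha n$, then it has value~$0$ after an expected number of $O(n^2)$ iterations.
\end{lemma}

\begin{proof}
Let subproblem~$0$ have value $k\in[1..\alpha n]$, and put $\ell=\lfloor\min\{(k-1)/2,\sqrt{\alpha n/k}\}\rfloor$. Then $\ell\le\sqrt{\alpha n/k}$ and $\ell+1\ge\min\{k/2,\sqrt{\alpha n/k}\}$.

For $i=0,\dots,\ell-1$ in turn, we wait until subproblem~$i$ creates a copy. This takes $O(\ell n/\alpha)$ expected iterations in total and makes all of $[0..\ell]$ $k$-good. After another $O(n+n^2/(k(\ell+1)))$ expected iterations, some $j\in[0..\ell]$ creates a value of at most $k-1$. Since $2j\le k-1$, it is then $(k-1)$-good. Copies by $j,j-1,\dots,1$ carry this value to subproblem~$0$ in $O(\ell n/\alpha)$ expected iterations.

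The expected time to leave the value~$k$ is therefore $O(n+n^2/k^2+n^{3/2}/\sqrt{\alpha k})$. As $\sum_{1\le k\le\alpha n}k^{-1/2}\le2\sqrt{\alpha n}$, these times add up to $O(n^2)$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let the topology contain radius~$1$ and be invariant under $i\mapsto n-i$. Suppose that, for uniform selection and for every cyclical order, subproblem~$0$ reaches value~$0$ within an expected number of $T$ iterations. Then the expected runtime is $O(T+n^2)$.
\end{lemma}

\begin{proof}
A subproblem~$i$ that has value~$i$ keeps this value. If $i<n/2$, its offspring has value $i+1$ with probability at least $c/2$, and subproblem $i+1$ accepts it. By Lemma~\ref{lem:wait}, all values up to $\lceil n/2\rceil$ are generated within $T+O(n^2)$ expected iterations. Complementing all bits and renaming $i$ to $n-i$ changes nothing but the cyclical order. Hence the same bound holds for the remaining values.
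\end{proof}

\subsection{A Lower Bound for Arbitrary Problems and Topologies}\label{sec:lower}

Let $\dist(j,i)$ be the smallest number of steps from $j$ to $i$, where a step leads from a subproblem to a member of its neighborhood. Let $B_d(j)=\{i\mid\dist(j,i)\le d\}$. For $\beta\ge2$, we say that a topology has \emph{growth $(\beta,\Gamma)$} if
\begin{equation}\label{eq:growth}
\sum_{d\ge0}\beta^{-d}\,|B_{d+1}(j)|\le\Gamma\qquad\text{for all }j.
\end{equation}
Note that $\Gamma\ge1$. Radius~$r$ has growth $(2,8r+2)$, because $|B_{d+1}(j)|\le2r(d+1)+1$. Every topology of degree at most~$\Delta$ has growth $(2\Delta+2,2\Delta+2)$, because $|B_{d+1}(j)|\le(\Delta+1)^{d+1}$.

\begin{theorem}\label{thm:general}
Consider the MOEA/D with any objective function, $N\le n^{O(1)}$, an admissible mutation operator, and uniform or cyclical selection. Which members of $B(j)$ adopt an offspring of subproblem~$j$ may be decided by an arbitrary rule, depending on the offspring and the history. Let the topology have growth $(\beta,\Gamma)$ with $448\beta\Gamma\le e^{\Lambda/4}$. Then, for every fixed $x^*\in\{0,1\}^n$, with probability $1-o(1)$ the point $x^*$ is neither an initial solution nor generated in the first
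\[
\frac{(N+1)\,n\,\Lambda\ln\beta}{3584\,\beta\Gamma}
\]
iterations.
\end{theorem}

For example, let $\alpha=0$ and $1\le r=o(n^{1/4})$, and take any problem in which some point of the Pareto front has a unique preimage. Then covering the front takes $\Omega(Nn\log(n)/r)$ expected evaluations, whatever the weights and the reference point are.

Initialization and mutation are unbiased, so we may assume $x^*=1^n$. We first show that, close to~$1^n$, almost every offspring that is not a copy has a larger value than its parent.

\begin{lemma}\label{lem:gain}
Let $p\le1/4$, and let $y$ be the offspring of a parent of value $z\le pn$. Then $\Pr(|y|_0\le z)\le\alpha+4p$, and $\Pr(|y|_0\le z-s)\le(2p)^s$ for all integers $s\ge1$.
\end{lemma}

\begin{proof}
Condition on $F=f$, and let $X$ be the number of flipped $0$s, so that $|y|_0=z+f-2X$. A union bound over the $u$-element subsets of the $f$ flips gives $\Pr(X\ge u)\le\binom fu p^u\le2^fp^u$.

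If $f\ge1$, then $|y|_0\le z$ requires $X\ge u=\lceil f/2\rceil\ge1$. This has probability at most $(4p)^u\le4p$. The event $|y|_0\le z-s$ requires $f\ge s$ and $X\ge(f+s)/2$. Its probability is at most $(4p)^{f/2}p^{s/2}\le(4p)^{s/2}p^{s/2}=(2p)^s$.
\end{proof}

The core of the proof is that each halving of the distance to $1^n$ costs the same number of rounds.

\begin{lemma}\label{lem:scale}
In the setting of Theorem~\ref{thm:general}, let $K$ be an integer with $\max\{\alpha n,\sqrt n\}\le K\le n/(224\beta\Gamma)$, and let $R=\lfloor n\ln(\beta)/(448\beta\Gamma)\rfloor$. Suppose that at the start of a round all subproblems have value at least~$2K$. Then, with probability $1-n^{-\omega(1)}$, all offspring of the next $R$ rounds have value greater than~$K$.
\end{lemma}

We prove this in Appendix~\ref{app:scale}. The idea is to grant the algorithm all worsening steps in advance. Whenever an offspring is created, we pretend that it reaches every subproblem at once, losing one unit of quality per additional hop. The resulting envelope is changed only by offspring that are no worse than their parent, and these are rare by Lemma~\ref{lem:gain}. Condition~\eqref{eq:growth} limits the effect of each change on an exponential potential.

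\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K_0=\lceil\max\{\alpha n,\sqrt n\}\rceil$ and $K_m=2^mK_0$. Let $I$ be the number of $m\ge0$ with $K_m\le n/(224\beta\Gamma)$. Since $n/K_0\ge\frac12\min\{1/\alpha,\sqrt n\}\ge\frac12e^{\Lambda/2}$, we have
\[
I\ge\log_2\frac{n}{224\beta\Gamma K_0}\ge\log_2\frac{e^{\Lambda/2}}{448\beta\Gamma}\ge\log_2e^{\Lambda/4}\ge\frac\Lambda4 .
\]
As $2K_{I-1}\le n/4$, a Chernoff bound shows that all initial solutions have value at least $2K_{I-1}$ with probability $1-n^{-\omega(1)}$.

We apply Lemma~\ref{lem:scale} to $I$ consecutive blocks of $R$ rounds, with $K=K_{I-1},\dots,K_0$ in this order. If all earlier blocks behave as in the lemma, then the next block meets its assumption. Since $I=O(\log n)$, with probability $1-o(1)$ no value of at most $K_0$ appears within $IR(N+1)$ iterations. Finally, $448\beta\Gamma\le n^{1/4}$ implies $R\ge1$ and hence $R\ge n\ln(\beta)/(896\beta\Gamma)$.
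\end{proof}

\subsection{A Quadratic Lower Bound for Arbitrary Topologies}

When Theorem~\ref{thm:general} does not apply, the last step toward $1^n$ provides the lower bound that we need. The argument simplifies that of~\cite[Theorem~6]{DEKK26} and covers all topologies.

\begin{lemma}\label{lem:floor}
In the standard setting, with an admissible operator, any topology, and uniform or cyclical selection, the expected runtime is $\Omega(n^2)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, no initial solution equals~$1^n$. Call an iteration a \emph{trial} if it selects a subproblem $i\ge2$ of value~$1$ and has $F=1$. A trial creates $1^n$ with probability exactly $1/n$. Otherwise it creates the value~$2$. Since $g_i(2)<g_i(1)$, subproblem~$i$ then never has value~$1$ again. So if $1^n$ is first created in a trial, this is one of the first $n-1$ trials. The probability of this is at most $1-(1-1/n)^{n-1}\le1-1/e$.

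Consider now the other iterations of the first $R=\lfloor n/50\rfloor$ rounds. A parent of value~$z$ creates $1^n$ with probability $\Pr(F=z)/\binom nz$. For $z=1$, this is at most $1/n$, and outside of trials only subproblems $0$ and~$1$ can succeed. They are selected $2R$ times in expectation. For $2\le z\le n-2$, the probability is at most $1/\binom n2$, and for $z\ge n-1$ it is $n^{-\omega(1)}$. Hence $1^n$ is first created in one of these iterations with probability at most
\[
\frac{2R}{n}+\frac{R(n+1)}{\binom n2}+o(1)\le0.08+o(1).
\]
With probability at least $1/e-0.08-o(1)$, the value~$0$ is thus still missing after $R$ rounds.
\end{proof}

\subsection{Proof of the Tight Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
For the upper bound, apply Lemma~\ref{lem:clique} with $a=n$ and $b=\lfloor\alpha n\rfloor$. Since $b+1\ge\max\{1,\alpha n\}$, we have $\ln\frac{a+1}{b+1}\le\Lambda+\ln2$. Lemmas~\ref{lem:copies} and~\ref{lem:sweep} add $O(n^2)$ iterations.

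For the lower bound, Lemma~\ref{lem:floor} gives $\Omega(n^2)$. If $896(8r+2)\le e^{\Lambda/4}$, then Theorem~\ref{thm:general} with growth $(2,8r+2)$ and $x^*=1^n$ gives $\Omega(n^2\Lambda/r)$ as well. Otherwise, $\Lambda=O(\log(r+1))$ and thus $\Lambda/r=O(1)$.
\end{proof}

\section{Tight Runtime Guarantees for the Best Topology of a Given Degree}\label{sec:degree}

By Theorem~\ref{thm:radius}, using the $\Delta$ closest subproblems as neighbors divides the term $n^2\Lambda$ by order~$\Delta$. Our second main result shows that the best topology divides it by order $\Delta^2/\log\Delta$.

\begin{theorem}\label{thm:degree}
Consider the MOEA/D in the standard setting with an admissible mutation operator and uniform or cyclical selection, and let $\Delta\in[2..n]$. For every topology of degree at most~$\Delta$, the expected runtime is $\Omega(n^2(1+\Lambda\ln(\Delta)/\Delta^2))$. There is a symmetric topology of degree at most~$\Delta$, depending only on $n$ and~$\Delta$, for which it is $O(n^2(1+\Lambda\ln(\Delta)/\Delta^2))$.
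\end{theorem}

To see where the gain comes from, suppose that a new best value~$k$ reaches $\Delta$ subproblems. If their neighborhoods hardly overlap, their offspring bring the value $k+1$ to about $\Delta^2$ subproblems. These rediscover the value~$k$ about $\Delta$ times faster than its holders improve it. Each rediscovery creates $\Delta$ new holders, and their number grows exponentially until it is of order~$\Delta^2$. The factor $\log\Delta$ is the number of doublings that this takes.

\subsection{An Upper Bound via de Bruijn Graphs}

Let $q\ge2$ with $2q^3\le n$. We identify each index $i<q^3$ with its three digits $(u,v,w)$ in base~$q$. As in the de Bruijn graph~\cite{dB46}, the \emph{successors} of $(u,v,w)$ are the $q$ indices $(v,w,\ast)$, where $\ast$ ranges over all digits. In the topology~$D_q$, we have $i'\in B(i)$ if and only if at least one of the following holds:
\begin{itemize}
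\item $|i-i'|\le q$,
\item one of $i$ and $i'$ is a successor of the other,
\item one of $n-i$ and $n-i'$ is a successor of the other.
\end{itemize}
This topology is symmetric, contains radius~$q$, and is invariant under $i\mapsto n-i$. Its degree is at most~$4q$, because $i<q^3$ and $n-i<q^3$ cannot both hold.

\begin{lemma}\label{lem:debruijn}
Consider the setting of Theorem~\ref{thm:degree} with the topology~$D_q$, and let $2q^3\le b<a\le n$ be integers. If subproblem~$0$ has value at most~$a$, then it has value at most $b+2$ after an expected number of
\[
O\Bigl(anq^2+\frac{n^2\ln q}{q^2}\Bigl(1+\ln\frac ab\Bigr)\Bigr)
\]
iterations.
\end{lemma}

The proof makes the doubling argument above precise and is given in Appendix~\ref{app:debruijn}.

\subsection{Proof of the Tight Guarantee for Bounded Degrees}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
For the lower bound, Lemma~\ref{lem:floor} gives $\Omega(n^2)$. If $448(2\Delta+2)^2\le e^{\Lambda/4}$, then Theorem~\ref{thm:general} with growth $(2\Delta+2,2\Delta+2)$ gives $\Omega(n^2\Lambda\ln(\Delta)/\Delta^2)$ as well. Otherwise, $\Lambda=O(\ln\Delta)$ and thus $\Lambda\ln(\Delta)/\Delta^2=O(1)$.

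For the upper bound, if $\Delta<8$ or $\Delta>\ln n$, then radius $\lfloor\Delta/2\rfloor$ suffices by Theorem~\ref{thm:radius}. In the remaining case, we use $D_q$ with $q=\lfloor\Delta/4\rfloor$, which is defined for large~$n$. Let $a=\lfloor n/q^2\rfloor$ and $b=\max\{2q^3,\lceil\alpha n\rceil\}$. We lower the value of subproblem~$0$ in four stages. All times are in expectation.
\begin{enumerate}
\item By Lemma~\ref{lem:clique} with $r=q$, the value is at most~$a$ after $O(n^2+n^2\ln(q)/q)=O(n^2)$ iterations.
\item If $b<a$, we apply Lemma~\ref{lem:debruijn}. We have $anq^2\le n^2$, and $\ln(a/b)\le\Lambda$ because $b\ge\max\{1,\alpha n\}$. This stage thus takes $O(n^2+n^2\Lambda\ln(q)/q^2)$ iterations. Whether or not $b<a$, the value is now at most $\min\{n,b+2\}$.
\item We have $(b+3)/(\lfloor\alpha n\rfloor+1)\le2q^3+3$. By Lemma~\ref{lem:clique}, the value is at most $\lfloor\alpha n\rfloor$ after another $O(n^2+n^2\ln(q)/q)=O(n^2)$ iterations.
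\item By Lemma~\ref{lem:copies}, the value is~$0$ after another $O(n^2)$ iterations.
\end{enumerate}
Lemma~\ref{lem:sweep} completes the proof.
\end{proof}

\subsection{No Speed-Up for Constant Degrees}

Last, we compare with the MOEA/D that does not communicate at all.

\begin{corollary}\label{cor:constant}
Consider the MOEA/D in the standard setting with uniform or cyclical selection and an admissible operator with $\alpha\le n^{-\Omega(1)}$. For every topology of constant degree, including radius~$0$, the expected runtime is $\Theta(n^2\log n)$.
\end{corollary}

\begin{proof}
We have $\Lambda=\Theta(\log n)$, so the lower bound follows from Theorem~\ref{thm:degree}.

The upper bound is a standard multiplicative drift argument. For subproblem~$i$ with value~$z$, let $X_i=g_i(z)-g_i(i)$. This quantity never increases, is at most~$n$, and is at least $1/n$ if $z\ne i$. When $i$ is selected and $z\neq i$, its offspring is one step closer to~$i$ with probability at least $c|z-i|/n$. By~\eqref{eq:g}, such a step lowers $X_i$ by $X_i/|z-i|$. Hence, under either selection rule, each round multiplies $\E[X_i]$ by at most $e^{-c/n}$. The probability that some $X_i$ is positive after $R$ rounds is therefore at most $(n+1)n^2e^{-cR/n}$. Thus all $X_i$ vanish after $O(n\log n)$ expected rounds, and then the front is covered.
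\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors, the expected runtime of the MOEA/D on \omm{} in the setting of~\cite{DEKK26} for all admissible mutation operators, both for every radius $r\ge1$ and for the best topology of every degree $\Delta\ge2$. The smallest radius gives a quadratic runtime exactly when the copy probability is bounded away from zero. Without copies, a quadratic runtime needs a radius of order $\log n$, or order $\sqrt{\log n\log\log n}$ freely chosen neighbors. An implementation that wants to avoid evaluating copies can still offer them to the neighbors, as their objective values are known. This leaves the process unchanged.

Our results are asymptotic, and we did not optimize the constants. The upper bounds are specific to the standard setting. Theorem~\ref{thm:general} holds for all problems, but it excludes crossover and operators that frequently flip almost all bits.

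Two questions seem natural. On \omm{} in the standard setting, the loss from missing copies is at most logarithmic. Is there a classic benchmark on which it is polynomial? Second, crossover between similar parents often reproduces one of them. It would be interesting to know whether it can take over the role of the copies when the mutation operator creates none.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Put $p=16K/n$ and $\varepsilon=7\beta\Gamma p$. The assumptions on~$K$ give
\[
\alpha\le p\le\tfrac14,\qquad2\beta p\le\tfrac12,\qquad\varepsilon\le\tfrac12 .
\]
Define the \emph{height} of a search point as $h(x)=(2K-|x|_0)_+$. At the start, all current solutions have height~$0$. We have to show that no offspring reaches height~$K$.

\paragraph{Long jumps.}
An iteration is a \emph{long jump} if the parent has value greater than $16K$ and the offspring has positive height. We use the Chernoff bound $\Pr(Y\le\E[Y]/2)\le e^{-\E[Y]/8}$, which holds for hypergeometric~$Y$ by~\cite[Theorem~4]{Hoe63}.

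Let the parent have value $z>16K$, and condition on $F=f\le3n/4$. The number $Y$ of $0$s that are not flipped is hypergeometric with mean $z(n-f)/n>4K$. A long jump requires $Y<2K$. So an iteration is a long jump with probability at most $\Pr(F>3n/4)+e^{-K/2}=n^{-\omega(1)}$. As $R(N+1)$ is polynomial in~$n$, with probability $1-n^{-\omega(1)}$ there is no long jump in the $R$ rounds.

\paragraph{The envelope.}
We maintain a function $H\colon[0..N]\to[0..2K]$, which is zero at the start. When subproblem~$j$ creates the offspring~$y$, we set
\[
H(i)\gets\max\bigl\{H(i),\;h(y)-(\dist(j,i)-1)_+\bigr\}
\]
for all $i$ with $\dist(j,i)<\infty$. We do not perform this update in the first long jump or in any later iteration. Up to the first long jump, $H$ satisfies
\begin{enumerate}
\item[(a)] $h(x^{(i)})\le H(i)$ for all $i$, and
\item[(b)] $H(i')\ge H(i)-1$ for all $i$ and all $i'\in B(i)$.
\end{enumerate}
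Property~(a) is preserved because only subproblems with $\dist(j,i)\le1$ can adopt~$y$. Property~(b) is preserved because $\dist(j,i')\le\dist(j,i)+1$ for $i'\in B(i)$.

\paragraph{One iteration.}
Let $\Phi=\sum_{i=0}^N\beta^{H(i)}$. Consider an iteration with no earlier long jump, in which subproblem~$j$ with solution~$x$ creates~$y$.

If $h(y)=0$, then $H$ does not change. If $h(y)<h(x)$, then (a) and~(b) show that every $i$ with $\dist(j,i)<\infty$ satisfies
\[
H(i)\ge H(j)-\dist(j,i)\ge h(y)+1-\dist(j,i)\ge h(y)-(\dist(j,i)-1)_+ ,
\]
and again $H$ does not change.

So $H$ can only change if $h(y)=h(x)+s\ge1$ for some $s\ge0$ and the iteration is not a long jump. In this case, $|x|_0\le16K=pn$ and $|y|_0=2K-h(x)-s\le|x|_0-s$. By~\eqref{eq:growth} and~(a), the potential then grows by at most
\[
\sum_{d\ge0}|B_{d+1}(j)|\,\beta^{h(y)-d}\le\Gamma\beta^{h(y)}\le\Gamma\beta^{H(j)}\beta^s .
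\]
By Lemma~\ref{lem:gain}, the expected increase of~$\Phi$, given the history and~$j$, is therefore at most
\begin{equation}\label{eq:step}
\Gamma\beta^{H(j)}\Bigl(\alpha+4p+\sum_{s\ge1}(2\beta p)^s\Bigr)\le\Gamma\beta^{H(j)}(5p+4\beta p)\le\varepsilon\beta^{H(j)} .
\end{equation}
After a long jump, this bound holds trivially.

\paragraph{One round.}
Let $\pi_t(j)$ be the probability that iteration~$t$ selects~$j$, given the history. For both selection rules, these numbers are deterministic, and for each~$j$ they sum to~$1$ over a round. Let $H_t$ be the envelope before iteration~$t$. Let $\Phi_m$ be the potential after $m$ rounds. Since $H$ never decreases, summing~\eqref{eq:step} over the iterations~$t$ of round $m+1$ yields
\[
\E[\Phi_{m+1}]-\E[\Phi_m]\le\varepsilon\sum_j\sum_t\pi_t(j)\,\E\bigl[\beta^{H_t(j)}\bigr]\le\varepsilon\,\E[\Phi_{m+1}] .
\]
All these expectations are finite. As $\varepsilon\le1/2$, we obtain $\E[\Phi_{m+1}]\le\E[\Phi_m]/(1-\varepsilon)\le e^{2\varepsilon}\E[\Phi_m]$.

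\paragraph{Concluding.}
We have $\Phi_0=N+1$ and
\[
2\varepsilon R\le\frac{224\beta\Gamma K}{n}\cdot\frac{n\ln\beta}{448\beta\Gamma}=\frac{K\ln\beta}{2},
\]
so $\E[\Phi_R]\le(N+1)\beta^{K/2}$. If there is no long jump and some subproblem~$j$ creates an offspring of height at least~$K$, then $H(j)\ge K$ from then on, and thus $\Phi_R\ge\beta^K$. By Markov's inequality, this has probability at most $(N+1)\beta^{-K/2}\le(N+1)2^{-\sqrt n/2}=n^{-\omega(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:debruijn}}\label{app:debruijn}

We only use the subproblems with index below~$q^3$. Since $2q^3\le b$, Lemma~\ref{lem:good} applies to all of them for every $k\ge b$. A \emph{row} is a set $(u,v,\ast)$ of $q$ indices, and a \emph{slab} is a set $(v,\ast,\ast)$ of $q^2$ indices. Such a set is $k$-good if all its members are. Every offspring of $(u,v,w)$ is offered to the entire row $(v,w,\ast)$. All times below are in expectation and follow from Lemmas~\ref{lem:mut} and~\ref{lem:wait}.

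After $O(n)$ iterations, subproblem $0=(0,0,0)$ creates a value of at most $a+1$, and the row $(0,0,\ast)$ is $(a+1)$-good. Now let $k\in[b+1..a+1]$, and suppose that some row is $k$-good. We bound the time until some row is $(k-1)$-good.

\paragraph{Activating a digit.}
Suppose that the row $(u,v,\ast)$ is $k$-good. For each digit~$w$ in turn, we wait until $(u,v,w)$ creates a value of at most $k+1$, which makes the row $(v,w,\ast)$ $(k+1)$-good. After $O(qn)$ iterations in total, the slab $(v,\ast,\ast)$ is $(k+1)$-good. We then call the digit~$v$ \emph{active}. Every active digit~$v$ thus comes with a $k$-good row $(u,v,\ast)$ and a $(k+1)$-good slab $(v,\ast,\ast)$. We begin by activating one digit with the given $k$-good row.

\paragraph{Activating half of the digits.}
Suppose that $m<q/2$ digits are active, where $m\ge1$. Let $W$ be the set of all $(v,u',v')$ in which $v$ is active, $u'$ is arbitrary, and $v'$ is not active. Then $|W|=mq(q-m)\ge mq^2/2$, and all members of~$W$ have value at most $k+1$. After $O(n+n^2/(kmq^2))$ iterations, some $(v,u',v')\in W$ creates a value of at most~$k$. This makes the row $(u',v',\ast)$ $k$-good, and we use it to activate the new digit~$v'$. We repeat this until at least $q/2$ digits are active.

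\paragraph{Reaching $k-1$.}
The $k$-good rows of different active digits are disjoint, so at least $q^2/2$ subproblems with index below $q^3$ are now $k$-good. After $O(n+n^2/(kq^2))$ iterations, one of them creates a value of at most $k-1$. This makes an entire row $(k-1)$-good.

\paragraph{Concluding.}
We activated at most $q$ digits. The step from $k$ to $k-1$ hence takes
\[
O\Bigl(nq^2+\frac{n^2}{kq^2}\Bigl(1+\sum_{1\le m<q/2}\frac1m\Bigr)\Bigr)=O\Bigl(nq^2+\frac{n^2\ln q}{kq^2}\Bigr)
\]
iterations. Summing over $k\in[b+1..a+1]$ gives the claimed bound for the time until some row $(u,v,\ast)$ is $b$-good. Within another $O(n)$ iterations, $(u,v,0)$ offers a value of at most $b+1$ to $(v,0,0)$, which then offers a value of at most $b+2$ to $(0,0,0)$. \qed

\end{document}
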